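# A Short Proof of Identifiability for Root Causal Inference with the Negative Binomial

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recover Parameters (RP) algorithm of Strobl learns a latent gamma causal model from Poisson corrupted counts. Existing arguments for its correctness compare conditional moments. We instead prove the identifiability theorem with one identity involving the probabilities of the counts 0, 1 and 2. The proof needs no score, moment formula or causal minimality assumption. Like the original, it uses a goodness of fit oracle that tests at the true dispersion, which we show is determined by the observed distribution. The statement becomes false if the oracle accepts an arbitrary fitted dispersion. We give a two-variable counterexample, and we prove that RP then still succeeds for almost all dispersions and never halts with a wrong answer.

## 1 Introduction

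Strobl [10] models RNA expression levels by structural equations with gamma errors, and sequencing by Poisson measurement error. Each count is then negative binomial given its latent parents. RP exploits this fact by repeatedly selecting a variable whose count is negative binomial given the variables already selected. The main theorem of [10] states that RP recovers every parameter when it has regression and goodness of fit oracles.

The theorem has one difficulty: a variable with a missing parent must fail the test. The original proof constructs a weighted overdispersion score, evaluates it through a variance decomposition and obtains its positivity from causal minimality.

> We simplify and clarify the argument as follows:
>
> 1. We note that the ratio of two negative binomial mass functions with equal dispersion is geometric in the count. The difficulty then reduces to $1-2+1=0$ (Theorem 1).
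> 2. We state the oracles that the original proof uses implicitly, and show that they need nothing beyond the observed distribution (Proposition 1).
> 3. We show that the theorem fails under a more permissive reading of the oracles (Example 1), but only by non-termination and only on a null set (Theorem 2).

The proof of Theorem 1 uses none of the other results.

## 2 Background

### 2.1 Structural Equations

Let $\mathbb G$ be a directed acyclic graph on $\{1,\dots,p\}$. A structural equation model over $\mathbb G$ computes each variable $\widetilde X_i$ from its parents and an error term $E_i$. We count every vertex among its own descendants. A set of vertices $A$ is *ancestral* if it contains the parents of each of its members. An ancestral set therefore contains no descendant of a vertex outside it. Equalities between random variables hold almost surely.

### 2.2 Related Work

The closest proofs use moments. Park and Raskutti [7] identify graphs with quadratic variance functions by overdispersion, and [10] adapts their computation to latent parents. Park and Park [6] give the shortest earlier argument that we know: they express factorial moments as convex functions of the mean and apply Jensen's inequality. Both [6] and [7] treat the dispersions as known. We keep their top-down strategy, but our main proof computes no moment of the counts.

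A second group of results studies the joint density. It includes post-nonlinear models [13], conditionally parametric models [1] and the curvature criterion of Song, Park and Park [9], which covers gamma conditionals with a log link. These results concern directly observed variables, and they do not determine which variables pass the test in RP.

Our main identity comes from the theory of mixtures. A mixture over a one-parameter exponential family is log-convex relative to each member of the family; see Shaked [8] and Yu [12]. Chao's population size bound [2] likewise applies the Cauchy–Schwarz inequality to the probabilities of 0, 1 and 2. We use the equality case of this classical idea, which we prove directly, and claim only its application to RP.

## 3 Negative Binomial Model

We work in the model of [10]. The vector $\mathbf P$ indicates one of $q$ patients, each with positive probability. The latent expression levels satisfy

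$$\widetilde X_i=\exp(\widetilde{\mathbf X}\beta_{\cdot i})E_i,\qquad E_i\mid\mathbf P\sim\Gamma\big(r_i,\ r_i/\exp(\mathbf P\gamma_{\cdot i})\big),\tag{1}$$

where the gamma parameters are shape and rate, and $\beta_{ji}\ne0$ exactly when $j$ is a parent of $i$. The errors and the sequencing efficiency $C>0$ are mutually independent given $\mathbf P$. Given $(\widetilde{\mathbf X},\mathbf P,C)$, the counts are independent with $X_i\sim\mathrm{Pois}(\widetilde X_iC)$.

We need two immediate consequences. First, $\widetilde{\mathbf X}$ has a density on $(0,\infty)^p$ given $(\mathbf P,C)$:

$$\prod_{i=1}^p\frac{\lambda_i(x)^{r_i}}{\Gamma(r_i)}\,x_i^{r_i-1}e^{-\lambda_i(x)x_i},\qquad\lambda_i(x)=r_i\exp(-x\beta_{\cdot i}-\mathbf P\gamma_{\cdot i}).\tag{2}$$

Second, let $\mu_i=C\exp(\widetilde{\mathbf X}\beta_{\cdot i}+\mathbf P\gamma_{\cdot i})$, and write the negative binomial mass function with dispersion $r$ and mean $\mu$ as

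$$f_r(k;\mu)=\frac{\Gamma(k+r)}{k!\,\Gamma(r)}\Big(\frac r{r+\mu}\Big)^r\Big(\frac\mu{r+\mu}\Big)^k.$$

Given $\mathbf P$, $C$ and the latent non-descendants of $i$, the intensity $\widetilde X_iC$ is $\Gamma(r_i,r_i/\mu_i)$, so $X_i$ has mass function $f_{r_i}(\cdot\,;\mu_i)$. Put $\mathbf U_A=(\widetilde{\mathbf X}_A,\mathbf P,C)$. For ancestral $A$ and $i\notin A$, the tower property gives

$$\mathbb P(X_i=k\mid\mathbf U_A)=\mathbb E\big[f_{r_i}(k;\mu_i)\mid\mathbf U_A\big].\tag{3}$$

## 4 Regression and Goodness of Fit

Strobl [10] does not define the oracles formally, so we state the properties that the proof there uses.

- The **regression oracle** returns the true $(\beta_{Ai},r_i,\gamma_{\cdot i})$ when $A$ contains every parent of $i$ and no descendant. Its output is otherwise arbitrary.
- The **goodness of fit oracle** accepts $i$ given $A$ exactly when some positive function $m$ of $\mathbf U_A$ satisfies

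$$\mathbb P(X_i=k\mid\mathbf U_A)=f_{r_i}(k;m)\quad\text{for all }k\ge0.\tag{4}$$

Our proof is unchanged if the test also requires $m$ to be the fitted mean.

The original proof relies on the dispersion in (4) being $r_i$. Its overdispersion score has a single parameter $r$, and step (b) of its Lemma 1 takes $r=r_i$. It later infers that this score vanishes for an accepted variable, which holds only if the accepted negative binomial also has dispersion $r_i$. Section 5.2 treats the alternative.

These oracles require no prior knowledge of the graph or the dispersions:

**Proposition 1.** *The distribution of $(\mathbf X,\mathbf P,C)$ determines both $\mathbf r$ and the distribution of $(\mathbf X,\widetilde{\mathbf X},\mathbf P,C)$.*

The proof is in the Appendix. The regression oracle's answer is then determined too. In the case that it covers, $\mu_i=\mathbb E(X_i\mid\mathbf U_A)$, and the linear function $\ln(\mu_i/C)$ has unique coefficients because $\widetilde{\mathbf X}$ has a density within each patient.

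## 5 Causal Inference

### 5.1 Parameter Estimation

> **Algorithm 1: Recover Parameters** (restated from [10])
>
> Start with $A=\emptyset$ and all stored parameters zero. Until $A=\{1,\dots,p\}$, sweep through the indices $i\notin A$:
>
> 1. Simulate $\widetilde{\mathbf X}_A$ from the stored parameters of $A$.
> 2. Regress $X_i$ on $\mathbf U_A$ and store the result as $(\beta_{Ai},r_i,\gamma_{\cdot i})$.
> 3. If the test accepts $i$ given $A$, add $i$ to $A$ and begin a new sweep.

Since $A$ only grows, each regression overwrites the earlier results for $i$, while the coefficients outside $A$ remain zero.

The following is Theorem 1 of [10] without its causal minimality hypothesis.

**Theorem 1** (Identifiability). *RP recovers $(\beta,\mathbf r,\gamma)$ with regression and goodness of fit oracles.*

*Proof.* Suppose that $A$ is ancestral and its stored parameters are correct, as holds initially. Step 1 then simulates from the correct distribution. We show that the next sweep adds a vertex and preserves both properties, so that $p$ sweeps finish the proof.

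By acyclicity, some $i\notin A$ has all its parents in $A$. Its mean $\mu_i$ is a function of $\mathbf U_A$, so (3) gives (4) with $m=\mu_i$. The sweep therefore accepts some vertex.

Let $i$ be any accepted vertex, with $m$ as in (4). We have

$$\frac{f_{r_i}(k;\mu_i)}{f_{r_i}(k;m)}=W\rho^k,\qquad W=\Big(\frac{r_i+m}{r_i+\mu_i}\Big)^{r_i}>0,\qquad\rho=\frac{1+r_i/m}{1+r_i/\mu_i}.$$

By (3) and (4), this ratio has expectation one for every $k$. Taking $k=2,1,0$ gives

$$\mathbb E\big[W(\rho-1)^2\big]=1-2+1=0.$$

Hence $\rho=1$, that is, $\mu_i=m$.

If $i$ had a parent $j\notin A$, we could solve $\ln\mu_i=\ln m$ for $\widetilde X_j$ in terms of $\mathbf P$, $C$ and the other coordinates of $\widetilde{\mathbf X}$. This is impossible because $\widetilde{\mathbf X}$ has a density given $(\mathbf P,C)$. Thus $A\cup\{i\}$ is ancestral, and the regression oracle has returned the true parameters of $i$. ∎

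### 5.2 Fitted Dispersions

The wording of [10] also permits a test that uses whichever dispersion the regression fits. Call a fit $(b,s,g)$ *exact* if $X_i$ given $\mathbf U_A$ has mass function $f_s(\cdot\,;m)$ with $m=C\exp(\widetilde{\mathbf X}_Ab+\mathbf Pg)$. The *free dispersion oracles* return an exact fit whenever one exists, and accept precisely in that case.

An exact fit is unique, since the conditional mean and variance determine $m$ and $s$, and $m$ determines $(b,g)$. The free regression oracle is therefore a regression oracle in the sense of Section 4. However, the test can now accept too much.

**Example 1.** Take one patient and the graph $2\to1$, with

$$\widetilde X_2=E_2\sim\Gamma(1,1),\qquad\widetilde X_1=e^{-\widetilde X_2}E_1,\qquad E_1\sim\Gamma(2,1).$$

This is model (1) with $\beta_{21}=-1$, $\mathbf r=(2,1)$ and $\gamma=(\ln2,0)$. It is causally minimal because the two variables are dependent. By (2), $\widetilde X_1$ has density

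$$\int_0^\infty x_1e^{x_2}\exp(-x_1e^{x_2})\,dx_2=e^{-x_1},$$

an instance of the classical beta-gamma product identity [11]. The fit $s=1$, $g=0$ is therefore exact for $X_1$ with $A=\emptyset$. RP accepts vertex 1 as a root and permanently stores the wrong parameters.

The statement in [10] is thus false for the free dispersion oracles. The next result, proved in the Appendix, shows how little is lost.

**Theorem 2.** *Run RP with the free dispersion oracles.*

*(a) For all parameter values, if RP halts, then it outputs the true $(\beta,\mathbf r,\gamma)$.*

*(b) For every $(\beta,\gamma)$ and every distribution of $(\mathbf P,C)$, RP halts for Lebesgue almost every $\mathbf r\in(0,\infty)^p$.*

### 5.3 Root Causal Inference

The guarantee for the full RCI-NB algorithm, Theorem 2 of [10], now follows as it does there. The recovered parameters determine the distribution of $(\mathbf E,\widetilde{\mathbf X})$ for each patient. A logistic regression oracle supplies the log-odds $D_0$ of the diagnosis as a function of $(\widetilde{\mathbf X},\mathbf P)$. The Shapley oracle thus receives the true distribution of $(\mathbf E,\mathbf P,D_0)$ and returns the true root causal contributions.

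## 6 Conclusion

A negative binomial cannot be a non-trivial mixture of negative binomials with the same dispersion, and three probabilities suffice to see this. The correctness of RP follows directly. Allowing the dispersion to change creates exceptions, but they form a null set and never lead the oracle algorithm to halt with a wrong answer.

## Appendix

### Proposition 1

We use the classical identifiability of Poisson mixtures [3], whose proof we recall. If $Y_1,\dots,Y_d$ are independent Poisson variables given random intensities $\Lambda_1,\dots,\Lambda_d$, then

$$\mathbb E\prod_i(1-t_i)^{Y_i}=\mathbb E\exp\Big(-\sum_it_i\Lambda_i\Big),\qquad t\in(0,1)^d.$$

The right side is the Laplace transform of $\Lambda$. It is analytic on $(0,\infty)^d$, and a distribution on $[0,\infty)^d$ is determined by its Laplace transform [5, Chapter 5]. The distribution of $Y$ therefore determines that of $\Lambda$.

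*Proof.* Apply this fact given $(\mathbf P,C)$ and divide the intensities by $C$. We recover the conditional distribution of $\widetilde{\mathbf X}$, and hence the full joint distribution.

The density (2) equals $h(x)\prod_ix_i^{r_i-1}$, where $h$ is positive and continuous on all of $\mathbb R^p$. Two densities of this form for the same distribution agree throughout $(0,\infty)^p$ by continuity. Letting $x_i\to0$ with the other coordinates fixed shows that they have the same $r_i$. ∎

### Theorem 2

*Proof of (a).* Suppose that RP halts. Consider a vertex $i$, the set $A$ at the time of its acceptance, and its exact fit $(b,s,g)$. Identifiability of Poisson mixtures gives

$$\widetilde X_i\mid\mathbf U_A\sim\Gamma\big(s,\ s\exp(-\widetilde{\mathbf X}_Ab-\mathbf Pg)\big).$$

Multiply these conditional densities in the order of acceptance. This expresses the density of $\widetilde{\mathbf X}$ given $(\mathbf P,C)$ in the form (2), with the output of RP as its parameters. The exponents are unique, as shown above, so every accepted dispersion is the true one. Every acceptance therefore satisfied (4), and the proof of Theorem 1 applies to each in turn. ∎

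*Proof of (b).* Fix an ancestral set $A$ and a vertex $i\notin A$ with a parent outside $A$. It suffices to show that an exact fit exists only for a null set of $\mathbf r$. Indeed, there are finitely many such pairs, and outside the union of their null sets every sweep accepts a vertex whose parents all lie in $A$.

Suppose that an exact fit exists, with mean $m$ and dispersion $s$. The $k$th factorial moment of $f_s(\cdot\,;m)$ is $m^k\prod_{l=0}^{k-1}(1+l/s)$ [4, Chapter 5]. Equation (3) and Tonelli's theorem therefore give

$$\mathbb E(\mu_i^k\mid\mathbf U_A)\prod_{l=0}^{k-1}(1+l/r_i)=m^k\prod_{l=0}^{k-1}(1+l/s).$$

The case $k=1$ gives $m=\mathbb E(\mu_i\mid\mathbf U_A)$. Thus $V=\mu_i/m$ has mean one. Its distribution does not involve $r_i$, because $\mu_i$ and $\mathbf U_A$ are functions of $\mathbf P$, $C$ and the non-descendants of $i$.

The cases $k=2,3$ show that $u=\mathbb EV^2$ and $v=\mathbb EV^3/\mathbb EV^2$ are finite and satisfy

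$$u(1+1/r_i)=1+1/s,\qquad v(1+2/r_i)=1+2/s.$$

Eliminating $s$ yields

$$(2u-v-1)\,r_i=2(v-u).$$

If $2u-v-1=0$, then $u=v=1$, so $V$ has variance zero and $\mu_i=m$. The last paragraph of the proof of Theorem 1 rules this out. Hence $r_i=2(v-u)/(2u-v-1)$.

The right side depends only on the other dispersions. It is measurable in them because it is built from integrals against the jointly measurable density (2). The graph of a measurable function is Lebesgue null by Fubini's theorem, which completes the proof. ∎
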